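# Noise That Pays for Itself (The Minimax Cost of Gluon's Relative-Variance Model)

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimizers built on a linear minimization oracle (LMO), such as Muon, Scion and Gluon, transform the stochastic gradient nonlinearly, and their guarantees under noise usually depend on the size of the layers. Riabinin et al. [11] found an exception. If the gradient error is at most $\zeta<1$ times the dual norm of the *stochastic* gradient, then Gluon needs neither momentum nor batching, and its noise-free complexity grows by a factor of order $(1-\zeta)^{-2}$ in every norm. We determine how far this factor can be improved. For spectral-norm layers with smaller side $r$ and a sufficiently long other side, the optimal factor is
$$\min\Big\{\frac{\sqrt r}{1-\zeta},\ \frac1{(1-\zeta)^2}\Big\},$$
up to logarithms. The lower bound covers all randomized algorithms that use stochastic gradients. The upper bound comes from new LMO methods in which single-sample steps, which profit from noise, pay for the error of occasional batch steps. Gluon is therefore minimax optimal on very wide layers. On narrow layers, no choice of stepsizes makes momentum-free Gluon optimal.

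## 1 Introduction

Muon [7] and Scion [10] update each layer of a network along the extreme point of a norm ball that is best aligned with a gradient estimate. The Gluon framework of Riabinin et al. [11] covers both and supplies adaptive layer-wise stepsizes. Noise is a basic difficulty for these methods, because an unbiased estimate becomes biased once it passes through the LMO. The usual remedy is averaging, whose cost in the nuclear norm grows with the width of the layer.

In their Appendix D.1, Riabinin et al. give a noise model, *bounded relative variance*, in which no averaging is needed. It is the only stochastic setting in which they justify adaptive stepsizes. We ask whether the resulting rate is optimal, and find that the answer depends on the width.

We consider the problem
$$\min_{X=[X_1,\dots,X_p]}f(X),\qquad X_i\in\mathbb R^{r_i\times n_i},\quad r_i\le n_i,$$
where $f$ is continuously differentiable, $X^0=0$ and $f(0)-\inf f\le\Delta$. Layer $i$ has a norm $\|\cdot\|_{(i)}$ with dual $\|\cdot\|_{(i)\star}$. An algorithm queries a point $X$ and receives $g=g(X,\xi)$ for a fresh sample $\xi$. Its output $\hat X$ should satisfy
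$$\sum_{i=1}^p\mathbb E\|\nabla_if(\hat X)\|_{(i)\star}\le\varepsilon.\tag{1}$$
Let $u_i(M)$ be a maximizer of $\langle M,U\rangle$ over $\|U\|_{(i)}\le1$. An *LMO step* with estimates $M_i$ and radii $t_i$ is $X_i\leftarrow X_i-t_iu_i(M_i)$. Momentum-free Gluon takes $M_i=g_i$.

## 2 Relative noise in Euclidean vs. spectral geometry

### 2.1 The model

**Assumption 1** (Layer-wise $(L^0,L^1)$-smoothness). For every $i$, there are $L_i^0,L_i^1\ge0$, not both zero, such that whenever $L_i^1\|X_i-Y_i\|_{(i)}\le1$,
$$\|\nabla_if(X)-\nabla_if(Y)\|_{(i)\star}\le\big(L_i^0+L_i^1\|\nabla_if(X)\|_{(i)\star}\big)\|X_i-Y_i\|_{(i)}.$$

This is the local form of the assumption in [11], whose authors note that bounded distances suffice. The two forms coincide when $L^1=0$. Either form makes $f$ separable across layers [12]. Our upper bounds use only the resulting descent inequality (Lemma 1), which does not force separability.

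**Assumption 2** (Bounded relative variance [11, Assumption 4]). There is $\zeta\in[0,1)$ such that, for every $X$ and $i$, we have $\mathbb E g_i=\nabla_if(X)$ and, almost surely,
$$\|g_i-\nabla_if(X)\|_{(i)\star}\le\zeta\|g_i\|_{(i)\star}.$$

Throughout, $\delta:=1-\zeta$. Noise much larger than the gradient requires small $\delta$. Under these assumptions, [11, Appendix D.1] shows that momentum-free Gluon reaches (1) within
$$\Big\lceil\frac1{\delta^2}\Big(\frac{2\Delta\sum_iL_i^0}{\varepsilon^2}+\frac{2(1+\zeta)\Delta\max_iL_i^1}{\varepsilon}\Big)\Big\rceil\tag{2}$$
iterations. We call the factor multiplying the noise-free complexity, here $\delta^{-2}$, the *overhead*.

### 2.2 Why the geometry matters

In the Euclidean norm, the inequality in Assumption 2 is the norm condition of Carter [6], which Byrd et al. [4] use to select batch sizes. For unbiased estimates, its mean-square version is equivalent to strong growth, $\mathbb E\|g\|^2\le\|\nabla f\|^2/(1-\zeta^2)$. Hence SGD has overhead $O(1/\delta)$ on smooth problems [13].

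The spectral norm behaves differently, because its dual, the nuclear norm, has flat faces. For $\delta\le1/2$, take
$$\nabla f=\operatorname{diag}(\tfrac12,-\tfrac12,4\delta),\qquad g=\nabla f\pm\operatorname{diag}(1,1,0).\tag{3}$$
The error has nuclear norm $2$ and $g$ has nuclear norm $2+4\delta$, so Assumption 2 holds. Yet $\langle\nabla f,u(g)\rangle=4\delta$. The LMO misses almost all of the gradient, although a few samples would reveal it.

Existing lower bounds do not resolve this trade-off. Those of Arjevani et al. [2] and Liang and Luo [9] are Euclidean and concern additive noise. Zhang and Lin [14] show that dimension dependence is unavoidable in the spectral norm, again for additive noise. Under Assumption 2, *every* sample must reveal a descent direction, so a different construction is needed.

## 3 Contributions

⋄ **A faster method in every fixed geometry.** We reduce the overhead from $\delta^{-2}$ to $\chi/\delta$, where $\chi$ is the type-2 constant of the dual norm. For Muon's geometry one can take $\chi=\sqrt r$ (Theorems 1 and 2).

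⋄ **A matching lower bound.** In the spectral norm, every algorithm has overhead $\Omega(\min\{\sqrt r/\delta,\delta^{-2}\})$, provided $r$ is one or at least logarithmic in the budget. This holds layer by layer, for both the $L^0$ term and the $L^1$ term (Theorem 3).

⋄ **A limit on what stepsizes can do.** Momentum-free Gluon has overhead $\Omega(\delta^{-2})$ already at $r=3$, however its radii are chosen. The optimal overhead there is of order $1/\delta$, up to logarithms (Theorem 4).

**Table 1.** Overhead under Assumption 2, for layers of equal shape.

| Result | Algorithms | Norm | $L^1>0$ | Overhead |
|---|---|---|---|---|
| [13] | SGD | Euclidean | ✗ | $O(1/\delta)$ |
| [11] | Gluon | any | ✓ | $O(\delta^{-2})$ |
| **New:** Theorem 1 | Algorithm 1 | any | ✗ | $O(\chi/\delta)$ |
| **New:** Theorem 2 | Algorithm 2 | any | ✓ | $O(\min\{\chi/\delta,\delta^{-2}\}\log^2\frac2\delta)$ |
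| **New:** Theorem 3 | all | spectral | ✓ | $\Omega(\min\{\sqrt r/\delta,\delta^{-2}\})$ |
| **New:** Theorem 4 | momentum-free Gluon | spectral, $r\ge3$ | ✓ | $\Omega(\delta^{-2})$ |

## 4 Main theory and results

### 4.1 Examples of geometries

Let $\chi_i\ge1$ satisfy
$$\mathbb E\Big\|\sum_j\sigma_jA_j\Big\|_{(i)\star}^2\le\chi_i^2\sum_j\|A_j\|_{(i)\star}^2$$
for all finite families of matrices $A_j$ and independent uniform signs $\sigma_j$. Comparison with the Frobenius norm gives the following values, which are unaffected by rescaling the norm.

⋄ **Normalized gradient descent** (Frobenius norm): $\chi_i=1$.

⋄ **Muon and the hidden layers of Scion** (spectral norm): $\chi_i=\sqrt{r_i}$.

⋄ **Sign updates** (entrywise maximum norm): $\chi_i=\sqrt{r_in_i}$.

Our results are expressed through
$$N_i:=\min\Big\{\frac{\chi_i}\delta,\frac1{\delta^2}\Big\},\quad S^0:=\sum_iN_iL_i^0,\quad S^1:=\max_iN_iL_i^1,\quad \mathcal K:=\frac{\Delta S^0}{\varepsilon^2}+\frac{\Delta S^1}{\varepsilon}.$$

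### 4.2 Convergence results

Both algorithms below return a uniformly random point among $X^0,\dots,X^{K-1}$. We start with $L^1=0$.

> **Algorithm 1: Loopless Gluon** (parameters $b,\eta$). At each iteration:
> 1. With probability $b/(b+1)$, draw one sample and set $M_i=g_i$ and $t_i=\delta\|g_i\|_{(i)\star}/L_i^0$.
> 2. Otherwise, draw $b$ samples, let $M$ be their mean and set $t_i=\eta$.
> 3. Take the LMO step.

**Theorem 1.** *Let Assumption 1 hold with $L^1=0$. Let $g$ be unbiased and satisfy the mean-square version of Assumption 2,*
$$\mathbb E\|g_i-\nabla_if(X)\|_{(i)\star}^2\le\zeta^2\,\mathbb E\|g_i\|_{(i)\star}^2<\infty.$$
*With $b=\lceil2\max_i\chi_i/\delta\rceil$ and $\eta=\varepsilon/(2\sum_iL_i^0)$, Algorithm 1 achieves (1) after*
$$K=\Big\lceil\frac{4(b+1)\Delta\sum_iL_i^0}{\varepsilon^2}\Big\rceil$$
*iterations, using fewer than $2K$ oracle calls in expectation.*

**Why noise pays for itself.** Consider one layer with $L^0=1$, gradient norm $\varepsilon$, and $V=\mathbb E\|g\|_\star^2$. The adaptive step of [11] gains about $\delta^2V$, so it is slow when the noise is small. A batch step needs about $\chi^2V/\varepsilon^2$ samples and gains about $\varepsilon^4/(\chi^2V)$ per sample, so it is slow when the noise is large. The geometric mean of these two rates is $\delta\varepsilon^2/\chi$, whatever $V$ is. A coin flip, as in loopless variance reduction [8], attains this mean without knowing $V$.

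When $L^1>0$, a large sample may also signal large curvature, so the radius cannot simply grow with it. We instead step along the *largest* sample in a batch of random size. The law of the batch size is borrowed from multilevel Monte Carlo [3].

Put $J=\lceil\log_2(2/\delta^2)\rceil$. Call layer $i$ *narrow* if $\chi_i\le1/\delta$. For such a layer, let $b_i\le2^J$ be the smallest power of two that is at least $2\chi_i/\delta$.

> **Algorithm 2: Tournament Gluon** (parameter $\lambda$). At each iteration:
> 1. Draw $b\in\{1,2,4,\dots,2^J\}$ with $\mathbb P(b\ge2^j)=2^{-j}$, and draw $b$ samples.
> 2. In a narrow layer with $b<b_i$, let $M_i$ be the sample of largest dual norm and set $t_i=3\lambda\sqrt{2bb_i}$.
> 3. In a narrow layer with $b\ge b_i$, let $M_i$ be the mean of the first $b_i$ samples and set $t_i=\lambda b_i$.
> 4. In any other layer, let $M_i$ be the first sample and set $t_i=\lambda/\delta$.
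> 5. Take the LMO step.

**Theorem 2.** *Let Assumptions 1 and 2 hold. With $\lambda=\varepsilon/(40J(S^0+S^1\varepsilon))$, Algorithm 2 achieves (1) after $K=\lceil80J\mathcal K\rceil$ iterations, using $(1+J/2)K$ oracle calls in expectation.*

### 4.3 Lower bounds

From now on, every layer carries the spectral norm, $\chi_i=\sqrt{r_i}$, and $\zeta\in[1/2,1)$.

**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Suppose that $\mathcal K\ge C\max_iN_i$, that each $r_i$ equals $1$ or is at least $C\log\mathcal K$, and that the $n_i$ are large enough. Then every randomized algorithm limited to $c\mathcal K$ oracle calls in expectation violates (1) on some instance satisfying Assumptions 1 and 2 and $f(0)-\inf f\le\Delta$.*

*A layer with any other value of $r_i$ is allowed if its $N_i$ is replaced by $1/\delta$.*

**Tightness.** Theorems 2 and 3 match up to a factor $O(\log^2(2/\delta))$. The bounds match up to an absolute constant in two cases:

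- If $L^1=0$ and the $r_i$ are equal, the better of Theorem 1 and (2) is optimal.
- If every $r_i\ge\delta^{-2}$, then (2) is optimal in both of its terms.

**The hard instance.** The objective is built from two chains. A *decoy* chain has a small slope $\theta$ and is reported exactly. It supplies the descent direction that Assumption 2 demands, but following it gains only $O(\theta^2)$ per query. A *hidden* chain has slope of order one and is masked by noise of size $R\asymp\theta/\delta$ on a flat face of the nuclear ball. Each of its links takes $\Omega(rR^2)$ queries to learn. Balancing $\theta^2$ against $1/(rR^2)$, subject to $R\gtrsim1$, gives $1/N_i$.

**Theorem 4.** *Consider momentum-free Gluon, with radii that depend arbitrarily on its observations, returning one of its iterates. For this class, Theorem 3 holds with $N_i=\delta^{-2}$, and with $r_i\ge3$ as the only condition on the $r_i$.*

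## 5 Conclusion and future work

The guarantee (2) is sharp for momentum-free Gluon, and it is the best guarantee that is independent of the width. Below the threshold $r\asymp(1-\zeta)^{-2}$, the optimal overhead drops to $\sqrt r/(1-\zeta)$, up to logarithms.

Two logarithmic gaps remain: the factor $J^2$ in Theorem 2, and a factor of at most $O(\sqrt{\log\mathcal K})$ when $1<r_i<C\log\mathcal K$. Our lower bounds need one long side per layer. They use the general stochastic-gradient oracle of [9, 14], which returns no function values and need not be the gradient of a sample loss. Whether such extra structure helps is open. So is the question of whether momentum alone can attain the new rate.

## References

[1] A. Agarwal, P. Bartlett, P. Ravikumar, M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inf. Theory*, 2012.

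[2] Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.

[3] J. Blanchet, P. Glynn. Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. *Winter Simulation Conference*, 2015.

[4] R. Byrd, G. Chin, J. Nocedal, Y. Wu. Sample size selection in optimization methods for machine learning. *Math. Program.*, 2012.

[5] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.

[6] R. Carter. On the global convergence of trust region algorithms using inexact gradient information. *SIAM J. Numer. Anal.*, 1991.

[7] K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. 2024.

[8] D. Kovalev, S. Horváth, P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *ALT*, 2020.

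[9] Y. Liang, L. Luo. On the complexity of finding stationary points in stochastic $(L_0,L_1)$-smooth nonconvex optimization. arXiv:2610.21692.

[10] T. Pethick et al. Training deep learning models with norm-constrained LMOs. *ICML*, 2025.

[11] A. Riabinin, E. Shulgin, K. Gruntkowska, P. Richtárik. Gluon: Making Muon & Scion great again! arXiv:2505.13416.

[12] M. Smirnova, A. Kravatskiy. Sign compression for Muon: SignMuon, MuonSign, and the limits of error feedback. arXiv:2607.29674.

[13] S. Vaswani, F. Bach, M. Schmidt. Fast and faster convergence of SGD for over-parameterized models and an accelerated perceptron. *AISTATS*, 2019.

[14] J. Zhang, T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.

## A Auxiliary lemmas

Write $G_i=\|\nabla_if(X)\|_{(i)\star}$.

**Lemma 1.** *Under Assumption 1, an LMO step from $X$ to $X^+$ with all $L_i^1t_i\le1$ satisfies*
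$$f(X)-f(X^+)\ge\sum_i\Big[t_i\langle\nabla_if(X),u_i(M_i)\rangle-\frac{L_i^0+L_i^1G_i}2t_i^2\Big].$$
*Moreover, for every $M$,*
$$\langle\nabla_if(X),u_i(M)\rangle\ge\|M\|_{(i)\star}-\|M-\nabla_if(X)\|_{(i)\star}.\tag{4}$$

*Proof.* Integrate Assumption 1 along the segment from $X$ to $X^+$, as in [11, Lemma 1]. For (4), use $\langle M,u_i(M)\rangle=\|M\|_{(i)\star}$ and $\|u_i(M)\|_{(i)}\le1$. ∎

**Lemma 2.** *Let $\bar g$ be the mean of $b$ independent unbiased estimates $g^{(j)}$ of $\nabla_if(X)$, with dual norms $\gamma=(\gamma_1,\dots,\gamma_b)$. Then*
$$\mathbb E\langle\nabla_if(X),u_i(\bar g)\rangle\ge G_i-\frac{2\chi_i}b\,\mathbb E\|\gamma\|_2.$$

*Proof.* Jensen's inequality gives $\mathbb E\|\bar g\|_{(i)\star}\ge G_i$. Symmetrization and the definition of $\chi_i$ give
$$\mathbb E\|\bar g-\nabla_if(X)\|_{(i)\star}\le\frac2b\,\mathbb E\Big\|\sum_j\sigma_jg^{(j)}\Big\|_{(i)\star}\le\frac{2\chi_i}b\,\mathbb E\|\gamma\|_2.$$
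Now apply (4). ∎

**Lemma 3** (Tournament). *Let $\gamma_1,\dots,\gamma_b\ge0$ be i.i.d., where $b=2^l\ge2$, and put $\mu_j=\mathbb E\max(\gamma_1,\dots,\gamma_{2^j})$. Then*
$$\mathbb E\|\gamma\|_2\le3\sum_{j=0}^{l-1}\sqrt{b/2^{j+1}}\;\mu_j.$$

*Proof.* Play a knockout tournament in which the larger value wins. Round $j$ has $b/2^{j+1}$ matches, each between two independent maxima $Y,Y'$ of $2^j$ samples. We have $\mathbb E\min(Y,Y')^2\le\mathbb E[YY']=\mu_j^2$. So the vector of losers of round $j$ has expected Euclidean norm at most $\sqrt{b/2^{j+1}}\,\mu_j$.

Every sample except the champion loses exactly once. The champion has mean at most $2\mu_{l-1}$, which is twice the last summand. The triangle inequality finishes the proof. ∎

The next lemma places a weakly biased coin on a random coordinate, a device used in [1], and adds an offset that keeps it on a flat face.

**Lemma 4** (Masking). *Let $v\in\mathbb R^w$ satisfy $\sum_jv_j=0$ and $w\|v\|_\infty\le A\le R$. Draw $(\sigma,I)\in\{\pm1\}\times\{1,\dots,w\}$ with probabilities $\frac1{2w}(1+\sigma wv_I/R)$, and set*
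$$Z=\sigma R\big(\tfrac1w\mathbf 1+e_I\big).$$
*Then $\mathbb EZ=v$ and $\|Z\|_1=\|Z-v\|_1=2R$. Under the uniform law, the density of $(\sigma,I)$ has second moment at most $1+A^2/R^2$.*

*Proof.* We have $\mathbb E[\sigma1_{I=j}]=v_j/R$, and hence $\mathbb E\sigma=0$. This gives the mean. Both $\sigma Z$ and $\sigma(Z-v)$ have nonnegative entries that sum to $2R$. The density equals one plus a mean-zero term of size at most $A/R$. ∎

## B Upper bounds

### B.1 Proof of Theorem 1

Condition on the current iterate. Fix a layer and write $L=L_i^0$, $\gamma=\|g_i\|_{(i)\star}$ and $V=\mathbb E\gamma^2$. By (4) and Cauchy–Schwarz,
$$\mathbb E\big[\gamma\langle\nabla_if,u_i(g_i)\rangle\big]\ge V-\zeta V=\delta V.$$
So in a single-sample step, the $i$th summand in Lemma 1 has mean at least $\delta^2V/(2L)$. By Lemma 2, in a batch step it has mean at least $\eta G_i-2\eta\chi_i\sqrt{V/b}-L\eta^2/2$.

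Completing the square in $\sqrt V$ and using $b\ge2\chi_i/\delta$ gives
$$\frac{b\delta^2V}{2L}-2\eta\chi_i\sqrt{\frac Vb}\ \ge\ -\frac{2L\eta^2\chi_i^2}{b^2\delta^2}\ \ge\ -\frac{L\eta^2}2.$$
Averaged over the coin, the summand is therefore at least $(\eta G_i-L\eta^2)/(b+1)$. Summing over layers and iterations,
$$\frac1K\sum_{k<K}\sum_i\mathbb E\|\nabla_if(X^k)\|_{(i)\star}\le\frac{(b+1)\Delta}{\eta K}+\eta\sum_iL_i^0\le\varepsilon.$$
An iteration uses $2b/(b+1)<2$ calls in expectation. ∎

### B.2 Proof of Theorem 2

We claim that, conditionally on the current iterate, every layer satisfies
$$\mathbb E\big[t_i\langle\nabla_if,u_i(M_i)\rangle\big]\ge\lambda G_i,\qquad \mathbb Et_i^2\le40J\lambda^2N_i,\qquad t_i\le12\lambda N_i.\tag{5}$$
By (4) and Assumption 2, every sample has $\langle\nabla_if,u_i(g_i)\rangle\ge\delta\|g_i\|_{(i)\star}$. Since $\mathbb E\|g_i\|_{(i)\star}\ge G_i$, this proves (5) for layers that are not narrow.

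For a narrow layer, write $b_i=2^l$ and let $\gamma$ list the dual norms of $b_i$ samples. By Lemma 3, the batch sizes $b=2^j<b_i$ contribute to the first expectation at least
$$\sum_{j<l}2^{-j-1}\cdot3\lambda\sqrt{2^{j+1}b_i}\cdot\delta\mu_j\ \ge\ \lambda\delta\,\mathbb E\|\gamma\|_2.$$
The event $b\ge b_i$ has probability $1/b_i$. By Lemma 2 and $2\chi_i/b_i\le\delta$, it contributes at least $\lambda(G_i-\delta\,\mathbb E\|\gamma\|_2)$. Adding the two contributions proves the first inequality. The other two follow from $\mathbb Et_i^2=(9l+1)\lambda^2b_i$, $t_i\le3\lambda b_i$ and $b_i\le4N_i$.

Our choice of $\lambda$ ensures $L_i^1t_i\le1$, so Lemma 1 applies. Let $\bar G$ be the left side of (1). Summing over layers and iterations gives
$$\frac\Delta K\ge\lambda\bar G-20J\lambda^2(S^0+S^1\bar G)=\lambda\Big(\bar G-\frac{\varepsilon(S^0+S^1\bar G)}{2(S^0+S^1\varepsilon)}\Big).$$
If $\bar G>\varepsilon$, the right side is at least $\lambda\bar G/2>\lambda\varepsilon/2$. This contradicts $K\ge80J\mathcal K=2\Delta/(\lambda\varepsilon)$. Finally, $\mathbb Eb=1+J/2$. ∎

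## C Lower bounds

Here $\|\cdot\|$ and $\|\cdot\|_\star$ are the spectral and nuclear norms. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### C.1 A chain without stationary points

We adapt the zero-chain of Carmon et al. [5]. Fix two $C^\infty$ functions:

- $\rho$ is odd, $0\le\rho'\le1$, $\rho(t)=t$ on $[-3,3]$, and $\rho$ is constant on $[4,\infty)$. Thus $|\rho|\le4$.
- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,1]$, and equals $1$ on $[2,\infty)$.

Put $q(t)=|t-\rho(t)|$, which is smooth and even. For blocks $x_1,\dots,x_T\in\mathbb R^m$ and signs $s_1,\dots,s_T\in\{\pm1\}^m$, define
$$y_l=\frac1m\sum_j\rho(s_{lj}x_{lj}),\qquad Q=\int_0^\infty\Psi\Big(\frac1m\sum_j\rho(s_{Tj}x_{Tj}-t)\Big)dt,$$
$$H_s(x)=\frac1m\sum_{l,j}q(x_{lj})-\sum_{l=1}^T\Psi(y_{l-1})(4+y_l)-2Q,\qquad y_0:=2.$$
The $l$th term of the middle sum is *link* $l$. The *frontier* of $x$ is $\kappa=\max\{l\ge0:y_l>1\}$. Write $|u|^2=\frac1m\sum_{l,j}u_{lj}^2$, and use the same normalization for a single block.

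**Lemma 5.**

1. *$H_s(0)=-4$, $\partial_{lj}H_s=O(1/m)$ and $\nabla^2H_s[u,u']=O(|u||u'|)$.*
2. *At every point, some block $l$ has $\sum_j|\partial_{lj}H_s|\ge1/7$.*
3. *If $\kappa<T$, then $H_s\ge-8T$, and $\nabla H_s$ is determined by $x$, $\kappa$ and $s_1,\dots,s_{\kappa+1}$. Outside blocks $\kappa$ and $\kappa+1$, it does not involve $s_{\kappa+1}$.*
4. *For fixed $x$ and uniform $s_l$, $\mathbb P(y_l>1)\le e^{-m/32}$.*

*Proof.* For parts 1 and 2, change signs so that all $s_{lj}=1$.

(1) Each $y_l$ is bounded and has partial derivatives $O(1/m)$. Its first and second derivatives along $u$ are $O(|u_l|)$ and $O(|u_l|^2)$. Each link involves only two adjacent blocks, and $q',q''$ are bounded. This handles the first two sums.

The integrand of $Q$ vanishes for large $t$, locally uniformly in $x$, so we may differentiate under the integral. Since $\rho'$ is integrable, $\partial_{Tj}Q=O(1/m)$. By Jensen's inequality,
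$$|\nabla^2Q[u,u]|\le O(1)\int\frac1m\sum_j\big(\rho'^2+|\rho''|\big)(x_{Tj}-t)\,u_{Tj}^2\,dt=O(|u_T|^2).$$

(2) The links and $Q$ are nondecreasing in every coordinate. Suppose that some $y_l<2$, and take the first such $l$, so that $\Psi(y_{l-1})=1$. At least $m/7$ coordinates satisfy $x_{lj}\le3$, since otherwise $y_l\ge\frac67\cdot3-\frac17\cdot4=2$. At these coordinates $q'=\rho'-1$, so $m\,\partial_{lj}H_s\le q'-\rho'=-1$.

If instead all $y_l\ge2$, then $\sum_j\partial_{Tj}Q=\Psi(y_T)=1$. Hence $\sum_j\partial_{Tj}H_s\le1-2=-1$.

(3) The term $Q$ and all links beyond $\kappa+1$ vanish together with their gradients. Every link is at most $8$.

(4) Since $\rho$ is odd, $y_l=\frac1m\sum_js_{lj}\rho(x_{lj})$. Apply Hoeffding's inequality. ∎

**Lemma 6** (Progress). *Let $s$ be uniform, and let an algorithm make $K$ adaptive queries. Suppose that one of the following holds at all queries with $\kappa<T$.*

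*(i) The law of the answer is determined by the query, $\kappa$ and $s_1,\dots,s_{\kappa+1}$. In this case put $W=0$.*

*(ii) The answer is a function of the query, $\kappa$, $s_1,\dots,s_\kappa$ and a random symbol $\omega$. The law of $\omega$ is determined by the query, $\kappa$ and $s_1,\dots,s_{\kappa+1}$. Under a fixed reference law, its density has second moment at most $e^\nu$. In this case put $W=\lfloor m/(64\nu)\rfloor$.*

*If $T(W+1)\ge K$, then the probability that some query has frontier $T$ is at most $T\sqrt{KT}\,e^{-m/128}$.*

*Proof.* Number the queries $0,\dots,K-1$. Let $\tau_a$ be the first index with frontier at least $a$, or $K$ if there is none. For $0\le a<T$, let
$$E_a=\{\tau_{a+1}<K,\ \tau_{a+1}\le\tau_a+W\}.$$
If $\tau_T<K$ and no $E_a$ occurs, then $\tau_T\ge T(W+1)\ge K$, a contradiction. It therefore suffices to show $\mathbb P(E_a)\le\sqrt{KT}\,e^{-m/128}$.

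Consider a simulator that knows only $s_1,\dots,s_a$ and computes frontiers on the presumption that $y_l\le1$ for all $l>a$. Its queries are independent of $s_{a+1},\dots,s_T$. By Lemma 5(4), the probability that any of them contradicts the presumption is at most $\pi:=KTe^{-m/32}$.

In case (i), the simulator can be coupled to reproduce the true queries up to and including number $\tau_a$. On $E_a$, that query contradicts the presumption. Hence $\mathbb P(E_a)\le\min\{1,\pi\}\le\sqrt\pi$.

In case (ii), let $\mathbb P_a$ be the law of the process in which $\omega$ is drawn from the reference law from time $\tau_a$ onward. The simulator reproduces the queries of this process up to and including number $\tau_{a+1}$. Hence $\mathbb P_a(E_a)\le\pi$.

The event $E_a$ is determined by $s$, the algorithm's seed, and the symbols drawn before time $\min\{\tau_{a+1},\tau_a+W\}$. On this information, $d\mathbb P/d\mathbb P_a$ is a product of at most $W$ successive conditional densities. Its second moment is therefore at most $e^{W\nu}\le e^{m/64}$. Cauchy–Schwarz gives $\mathbb P(E_a)\le(\pi e^{m/64})^{1/2}$, as required. ∎

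### C.2 From slopes to lower bounds

A *hard slope* with budget $K$ and depth $D\ge1$ is a random smooth function $h$ on one layer, together with an oracle, such that:

- **(H1)** $h(0)\le0$ and $|\nabla^2h[U,U']|\le C_0\|U\|\|U'\|$, where $C_0$ is absolute.
- **(H2)** $1/7\le\|\nabla h\|_\star\le\sqrt D$ everywhere.
- **(H3)** The oracle satisfies Assumption 2.
- **(H4)** For every algorithm in the class considered, with probability at least $3/4$, its first $K$ queries all have $h\ge-D$.

**Lemma 7.** *Given a hard slope, constants $L^0,L^1$ and a level $G>0$, there is a random one-layer instance satisfying Assumptions 1 and 2 with*
$$f(0)-\inf f=O\Big(\frac{DG^2}{L^0+L^1G}\Big).$$
*With probability at least $3/4$, the first $K$ queries all have $\|\nabla f\|_\star\ge G$.*

*Proof.* Let $\varphi(z)=\min\{1,e^{(z+D)/D}\}$ and $F(X)=\int_{-\infty}^{h(X)}\varphi(z)\,dz$. Then $F\ge0$, $F(0)\le2D$ and $\nabla F=\varphi(h)\nabla h$.

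By (H1) and (H2), along a unit-speed segment $\nabla F$ changes at rate at most $(C_0+1)\varphi(h)$, and $\log\varphi(h)$ changes at rate at most $1$. So $\nabla F$ is globally $(C_0+1)$-Lipschitz, and
$$\|\nabla F(X)-\nabla F(Y)\|_\star\le e(C_0+1)\varphi(h(X))\|X-Y\|\quad\text{if }\|X-Y\|\le1.\tag{6}$$
Set
$$\alpha=\frac{14e(C_0+1)G}{L^0+L^1G},\qquad f(X)=7G\alpha F(X/\alpha).$$
The gap is at most $14G\alpha D$, and $\|\nabla f(X)\|_\star\ge G\varphi(h(X/\alpha))$.

If $L^0\ge L^1G$, the global bound shows that $\nabla f$ is $L^0$-Lipschitz. Otherwise $\alpha\ge7e(C_0+1)/L^1$. Then (6) applies to $X/\alpha$ and $Y/\alpha$ whenever $L^1\|X-Y\|\le1$, and gives
$$\|\nabla f(X)-\nabla f(Y)\|_\star\le L^1\|\nabla f(X)\|_\star\|X-Y\|.$$
So Assumption 1 holds in both cases.

The oracle for $f$ multiplies the slope's answer at $X/\alpha$ by $7G\varphi(h(X/\alpha))$, which preserves Assumption 2. After rescaling, a run on $f$ coincides with a run on $h$ until some query has $h<-D$. Now apply (H4). ∎

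**Combining the layers.** Suppose that, for every integer $K\in[N_i,\mathcal K]$, layer $i$ has a hard slope of depth $O(K/N_i)$. We show that the conclusion of Theorem 3 follows.

If $\Delta S^0/\varepsilon^2\ge\mathcal K/2$, choose the levels $G_i=3\varepsilon N_iL_i^0/S^0$. Otherwise, choose $G_i=3\varepsilon$ in one layer attaining $S^1$ and $G_i=0$ elsewhere. In both cases,
$$\sum_iG_i=3\varepsilon,\qquad\sum_{i:G_i>0}\frac{G_i^2}{N_i(L_i^0+L_i^1G_i)}\le\frac{18\Delta}{\mathcal K}.$$
Let $f$ be the sum of independent instances from Lemma 7, with the zero function where $G_i=0$. Its gap is $O(K\Delta/\mathcal K)$. This is at most $\Delta$ for $K=\lfloor c'\mathcal K\rfloor$ with a small absolute $c'>0$. The hypothesis $\mathcal K\ge C\max_iN_i$ ensures $K\ge N_i$.

Consider an algorithm that makes at most $K/4$ calls in expectation, and count its output as a final query. By Markov's inequality, the output is among the first $K$ queries with probability at least $3/4$. For any one layer, the other layers can be treated as internal randomness of the algorithm. Hence $\|\nabla_if(\hat X)\|_\star\ge G_i$ with probability at least $1/2$. The left side of (1), averaged over instances, is at least $3\varepsilon/2$, so some instance violates (1).

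### C.3 Proof of Theorem 3

It remains to build the slopes. We drop the layer index.

**Case 1: $r\ge C\log K$.** Put $m=\lfloor r/5\rfloor$. We use a hidden chain $H_s$ with $T\ge2$ blocks and an independent decoy chain $H_{s'}$ with $K$ blocks.

*Embedding.* We designate some entries of $X$ as *slots*, each in its own column. There are $4m$ hidden rows, labelled by $\{0,1\}\times\{1,\dots,m\}\times\{+,-\}$, and $m$ decoy rows.

- The hidden variable $x_{lj}$ is half the difference of two slots, in rows $(l\bmod2,j,+)$ and $(l\bmod2,j,-)$.
- The decoy variable $x'_{lj}$ is one slot in decoy row $j$.

Every row of $X$ has Euclidean norm at most $\|X\|$, so $|x|^2\le2\|X\|^2$ and $|x'|^2\le\|X\|^2$. A matrix supported on the slots has orthogonal rows, so its nuclear norm is the sum of its row norms. Define
$$h(X)=H_s(x)+\theta^2H_{s'}(x'/\theta).$$
Lemma 5(1) gives (H1) and $\|\nabla h\|_\star^2=O(T+\theta^2K)$. By Lemma 5(2), the hidden rows contribute at least $1/7$ to $\|\nabla h\|_\star$, and the decoy rows contribute at least $\theta/7$.

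*Oracle.* Let $\kappa$ be the hidden frontier and $a=\min\{\max\{\kappa,1\},T-1\}$. The *window* consists of the $4m$ slots of hidden blocks $a$ and $a+1$. It has exactly one slot in each hidden row.

Let $v$ list the entries of $\nabla h$ in the window. They come in opposite pairs, so they sum to zero. By Lemma 5(1), $4m\|v\|_\infty\le A$ for an absolute $A\ge1$. Set
$$R=\max\{A,(\delta\sqrt m)^{-1/2}\},\qquad\theta=28\delta R.$$
The oracle returns $\nabla h$ with $v$ replaced by the vector $Z$ of Lemma 4. It is unbiased, and
$$\|g-\nabla h\|_\star=2R,\qquad\|g\|_\star\ge\|Z\|_1+\frac\theta7=2R(1+2\delta).$$
Since $(1-\delta)(1+2\delta)\ge1$ for $\delta\le1/2$, (H3) holds.

*Progress.* Condition on $s'$. By Lemmas 4 and 5(3), the hidden chain satisfies Lemma 6(ii) with $\omega=(\sigma,I)$ and $\nu=A^2/R^2$. Take $T=\lceil K/(W+1)\rceil+1$. Conditioning on $s$ instead, the decoy chain satisfies Lemma 6(i).

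For $C$ large enough, the two failure probabilities sum to at most $1/4$. Outside these events, all queries have $h\ge-8T-8\theta^2K$. So (H2) and (H4) hold with $D=O(T+\theta^2K)$. Finally,
$$W+1\ge\frac{mR^2}{64A^2}=\Omega\Big(\frac{\sqrt r}\delta\Big),\qquad\theta^2=O\Big(\delta^2+\frac\delta{\sqrt r}\Big).$$
Since $K\ge N$, we obtain $D=O(K/N)$. The construction uses $O(rK)$ columns.

**Case 2: any $r\ge1$, with $N=1/\delta$.** Here $m$ is a free parameter. Let the $x_{lj}$ be $\sqrt m$ times distinct entries of the first row, and take $h=H_s(x)$. Then $|x|\le\|X\|$, which gives (H1). The nuclear norm of a single row is its Euclidean norm, so Lemma 5 and Cauchy–Schwarz give $1/7\le\|\nabla h\|_\star=O(\sqrt T)$.

The window now consists of the $2m$ entries of blocks $a$ and $a+1$, and $\|v\|_2\le A$ for an absolute $A$. Put $R^2=1/(3200\delta)$ and draw $z\sim\mathcal N(0,\frac{R^2}{2m}I_{2m})$ on the window. Reset $z$ to zero unless
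$$\|z\|_2\le2R\quad\text{and}\quad|\langle z,\nabla h\rangle|\le\tfrac14\|\nabla h\|_2^2.$$
Return $g=\nabla h+z$, which is unbiased by symmetry. We have $\|g\|_2^2\ge\|z\|_2^2+1/98$ and
$$(1-\zeta^2)\|z\|_2^2\le8\delta R^2=\tfrac1{400}\le\zeta^2/98.$$
Hence $\|z\|_2\le\zeta\|g\|_2$, which is (H3).

By Chebyshev's inequality, a reset has probability $O((1+R^2)/m)$ at any query. For large $m$, the run therefore agrees with the run without resets with probability at least $7/8$.

Without resets, Lemma 6(ii) applies with $\omega=v+z$, reference law $\mathcal N(0,\frac{R^2}{2m}I_{2m})$, and $\nu=2mA^2/R^2$. Thus $W+1\ge R^2/(128A^2)=\Omega(1/\delta)$. Choose $T$ as in Case 1, and $m$ so large that the failure probability in Lemma 6 is at most $1/8$. This gives a hard slope of depth $O(T)=O(K\delta)$. ∎

### C.4 Proof of Theorem 4

We turn example (3) into a slope. Let $\theta=28\delta$. Embed a decoy chain with $K$ blocks in the third row, as in Case 2, avoiding the first two columns. Put
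$$h(X)=\tfrac12(X_{11}-X_{22})+\theta^2H_{s'}(x'/\theta),\qquad g=\nabla h+\sigma(e_1e_1^\top+e_2e_2^\top),$$
where $\sigma$ is a uniform sign. Then (H1) holds, and $1\le\|\nabla h\|_\star^2=O(1+\theta^2K)$. Also $\|g-\nabla h\|_\star=2$ and $\|g\|_\star\ge2+4\delta$, which gives (H3).

The rows of $g$ are orthogonal, and both $g_{11}$ and $g_{22}$ have sign $\sigma$. A matrix $U$ with $\|U\|\le1$ attains $\langle g,U\rangle=\|g\|_\star$ only if it agrees with each normalized nonzero row of $g$. Hence $U_{11}=U_{22}=\sigma$. Whatever the radii are, every iterate therefore has $X_{11}=X_{22}$.

By Lemma 6(i) with large $m$, with probability at least $3/4$ the first $K$ iterates all have $h\ge-8\theta^2K$. For $K\ge\delta^{-2}$, this is a hard slope of depth $O(K\delta^2)$ against momentum-free Gluon. Section C.2, applied with $N_i=\delta^{-2}$, completes the proof. ∎
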